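# Finite Lookahead Alone Cannot Cure Worst-Case Label Bias

Claude

*Autonomous unpublished manuscript*

Smith and Johnson (2007) proved that some hidden Markov models (HMMs) define conditional distributions that no maximum-entropy Markov model (MEMM) with finite lookahead can represent. We determine how large the discrepancy can be. We measure it as relative entropy per symbol between a $k$-state Mealy HMM and the best first-order MEMM on the same states. We take the worst case over inputs and over HMMs, whose alphabet and weights may depend on the MEMM's window. If the MEMM cannot look back at earlier symbols, the cost is at least $\log(k/4)$ for every finite lookahead, within two bits of guessing uniformly. If it sees $B$ symbols back and $L$ ahead, both finite, the cost is $\Theta(1/\sqrt{\min(B,L)+1})$ for each fixed $k\ge7$. With unbounded lookback it is exactly $(\log k)/(L+1)$. Earlier symbols are therefore essential for uniform approximation, although the exact transition probabilities never depend on them. We also give one fixed five-state model whose cost is $\Theta(1/\sqrt{L+1})$ when $B=L$.

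## Introduction

A sequence labeler can be normalized once for the whole input, as in a conditional random field (CRF; Lafferty, McCallum, and Pereira 2001), or once for each decision, as in an MEMM (McCallum, Freitag, and Pereira 2000). Local normalization is cheap and suits incremental processing. Its drawback, known as *label bias*, is that probability is committed before all the evidence has been read.

Smith and Johnson (2007) made this precise. They showed that chain-structured CRFs and HMMs define the same conditional distributions, that MEMMs define strictly fewer, and that no finite lookahead closes the gap. They also observed that looking back does not help with their example.

That example concerns a single decision, whose resolution is postponed until just beyond the lookahead. Such a decision can be forced only once in $L+1$ symbols, which suggests that label bias costs $O(1/L)$ per symbol. It also seems that looking back should be useless: given the previous state, the next state of a CRF is independent of the earlier input.

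We show that both expectations are false. The table gives the worst-case cost per symbol for first-order MEMMs. The worst case ranges over all inputs and all $k$-state models on finite alphabets, and $m=\min(B,L)+1$.

| Lookback | Lookahead | Worst-case cost |
|---|---|---|
| none | finite $L$ | between $\log(k/4)$ and $\log k$ |
| finite $B$ | finite $L$ | $\min(1,\sqrt{k/m})$ up to a factor $O(\log k)$, for $k\ge7$ |
| unbounded | finite $L$ | exactly $(\log k)/(L+1)$ |
| any | unbounded | $0$ |

The last row is elementary, and we prove the other three. The explanation is that the earlier input tells the model which unseen futures could have made its present state likely. A model that forgets this can be made to pay for the same uncertainty at every step.

## 1. Chain Models and MEMMs

A *chain model* $\Theta$ has a set $N$ of $k\ge2$ states, a start state $\pi_0$, a finite alphabet $\Sigma$, a nonnegative $k\times k$ matrix $M_a$ for each $a\in\Sigma$, and nonnegative stop weights $\sigma(s)$. For a word $w$, let $M_w$ be the product of the matrices of its symbols. For $x=x_1\cdots x_n$, the model defines

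$$P(\pi\mid x)=\frac{\sigma(\pi_n)}{Z_x}\prod_{t=1}^nM_{x_t}(\pi_{t-1},\pi_t).\tag{1}$$

We consider only nonempty strings whose normalizer $Z_x$ is positive. Every such conditional distribution is also that of a Mealy HMM on the same states (Smith and Johnson 2007, Corollary 2), so our results apply equally to HMMs.

Let $B,L\in\{0,1,\dots,\infty\}$. The *window* at position $t$ is $W_t=x_{t-B}\cdots x_{t+L}$, where positions outside the string hold a boundary mark. A *$(B,L)$-MEMM* defines

$$Q(\pi\mid x)=\prod_{t=1}^nq(\pi_t\mid\pi_{t-1},W_t),\tag{2}$$

where each $q(\cdot\mid s,W)$ is an arbitrary distribution on $N$. Smith and Johnson's lookahead models have $B=0$.

### 1.1 The cost of label bias

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $H$ for entropy, $I$ for mutual information, and $\mathrm{TV}$ for total variation distance, and we use their standard properties (Cover and Thomas 2006). Define

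$$\Delta(\Theta;B,L)=\inf_q\,\sup_x\frac{\mathrm{KL}(P(\cdot\mid x)\,\|\,Q(\cdot\mid x))}{|x|},\qquad \Delta_k(B,L)=\sup_\Theta\Delta(\Theta;B,L),$$

where $\Theta$ ranges over $k$-state models. Uniform guessing gives $\Delta_k(B,L)\le\log k$.

For fixed $x$, the distribution $P(\cdot\mid x)$ is a Markov chain. With $\beta_t=M_{x_{t+1}\cdots x_n}\sigma$, its transition kernels are $K_t(s'\mid s)=M_{x_t}(s,s')\beta_t(s')/\beta_{t-1}(s)$. They depend only on $x_t\cdots x_n$, so $\Delta_k(0,\infty)=0$. Here and below, a kernel with a zero denominator is never used and may be set arbitrarily. The chain rule gives

$$\mathrm{KL}(P(\cdot\mid x)\,\|\,Q(\cdot\mid x))=\sum_{t=1}^n\mathbb E\,\mathrm{KL}\big(K_t(\cdot\mid\pi_{t-1})\,\|\,q(\cdot\mid\pi_{t-1},W_t)\big).\tag{3}$$

**Lemma 1**
Let $X$ be a random string of length $n$, and draw $\pi$ from $P(\cdot\mid X)$. Then

$$\Delta(\Theta;B,L)\ge\frac1n\sum_{t=1}^nI(\pi_t;X\mid\pi_{t-1},W_t).$$

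**Proof 1**
Averaged over $X$, the $t$th term of Equation 3 is $\mathbb E[-\log q(\pi_t\mid\pi_{t-1},W_t)]-H(\pi_t\mid\pi_{t-1},X)$. The first quantity is at least $H(\pi_t\mid\pi_{t-1},W_t)$, and $W_t$ is a function of $X$. ■

This bound is continuous in the joint distribution of $(X,\pi)$. To bound $\Delta_k$, we may therefore evaluate it in a limit of models. Adding unused states does not change it.

In our examples, all stop weights are 1, unlisted transitions have weight 0, and listed transitions have weight 1 unless another weight is given. The symbol $\mathrm{open}(s)$ allows only $\pi_0\to s$, and $\mathrm{close}(s)$ allows only $s\to\pi_0$.

## 2. Lookahead Without Lookback

In our first construction, the correct state is always the sum of a hidden number and an offset shown by the symbol just read. An MEMM that has forgotten the previous offset cannot recover the hidden number from the previous state. The difficulty is to make a chain model preserve that number, since its weights cannot see the previous offset either.

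**Example 1**
Let $N=\{0,\dots,k-1\}$, $r=\lceil k/2\rceil$, $r'=k+1-r$, and $c_t=(4k)^t$. Fix an integer $\nu$ and a number $\lambda>0$. Besides opening and closing symbols, there is a symbol $\langle t,o\rangle$ for each $1\le t\le\nu$ and $0\le o<r'$. For every $s\in N$ and $0\le j<r$, it allows the transition $s\to j+o$ with weight

$$\exp\big(\lambda\,[-c_t(j-s)^2+2c_{t+1}\,o\,j]\big).$$

**Theorem 1**
For every $k\ge3$ and every finite $L$,

$$\Delta_k(0,L)\ge\max\{\log(k/4),\ \tfrac12\log2\}.$$

**Proof 2**
In Example 1, take $0\le j<r$ and consider

$$x=\mathrm{open}(j)\ \langle1,o_1\rangle\cdots\langle\nu,o_\nu\rangle\ \mathrm{close}(j+o_\nu).$$

On a path of positive weight, write the state after $\langle t,o_t\rangle$ as $j_t+o_t$. Put $o_0=0$ and $j_0=j$. The closing symbol forces $j_\nu=j$, so the increments $\delta_t=j_t-j_{t-1}$ sum to zero.

We claim that the path with all $\delta_t=0$ is strictly the heaviest. Put $a_t=c_to_{t-1}$. Up to a constant depending only on $x$, the log weight of a path divided by $\lambda$ is

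$$\sum_{t=1}^\nu\big(-c_t\delta_t^2+2a_t\delta_t+2a_{t+1}j_t\big).$$

Substitute $j_t=j+\delta_1+\dots+\delta_t$. The coefficient of $2\delta_t$ becomes $a_t+\dots+a_{\nu+1}$. Because $\sum_t\delta_t=0$, we may subtract $a_1+\dots+a_{\nu+1}$ from all of these coefficients. Up to a constant, this leaves

$$\sum_{t=1}^\nu\big(-c_t\delta_t^2-2\delta_t(a_1+\dots+a_{t-1})\big).\tag{4}$$

Now $0\le a_1+\dots+a_{t-1}\le(k-1)c_t/(4k-1)\le c_t/4$. Each summand is thus zero if $\delta_t=0$ and negative otherwise, proving the claim. As $\lambda\to\infty$, the posterior concentrates on this path.

Choose $J$ uniformly from $\{0,\dots,r-1\}$ and $O_1,\dots,O_\nu$ uniformly from $\{0,\dots,r'-1\}$, all independently. Let $X$ be the corresponding string. In the limit, the transition on $\langle t,O_t\rangle$ is $J+O_{t-1}\to J+O_t$.

For $2\le t\le\nu-L$, the window there shows exactly $O_t,\dots,O_{t+L}$, which are independent of $(J,O_{t-1})$. The corresponding term in Lemma 1 is therefore

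$$H(J\mid J+O_{t-1})=\log(rr')-H(J+O_{t-1})\ge\log(rr'/k)\ge\log(k/4).$$

For $k=3$ we have $r=r'=2$, and the term equals $\frac12\log2$. Adding unused states extends this second bound to all $k\ge3$. There are $\nu-L-1$ such positions among $\nu+2$, and we let $\nu\to\infty$. ■

The limiting chain model is certain of every label. Yet at these positions an MEMM, even when told the correct previous label, guesses the next one with probability at most $k/(rr')\le4/k$.

## 3. What Lookback Achieves

We obtain upper bounds by approximating the posterior on blocks and averaging over the blocks that contain a position.

Fix $m\le L+1$. *Block $e$* consists of the positions $t$ of the string with $e-m<t\le e$. Suppose that for each $e\le n$ we have kernels $q_t^e$ for the positions of block $e$, each computable from $W_t$ and $e-t$. Their loss is

$$\ell_e(x)=\sum_{t\in\text{block }e}\mathbb E\,\mathrm{KL}\big(K_t(\cdot\mid\pi_{t-1})\,\|\,q_t^e(\cdot\mid\pi_{t-1})\big).$$

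If $e>n$, the end of the string is visible throughout the block, and we set $q_t^e=K_t$. Let the MEMM use $\frac1m\sum_{e=t}^{t+m-1}q_t^e$ at position $t$. By Equation 3 and convexity,

$$\mathrm{KL}(P(\cdot\mid x)\,\|\,Q(\cdot\mid x))\le\frac1m\sum_{e=1}^n\ell_e(x).\tag{5}$$

When $M_w(i,j)>0$, the *bridge* $P^w_{ij}$ is the distribution on paths from $i$ to $j$ over $w$ that is proportional to weight.

### 3.1 Unbounded lookback

**Theorem 2**
For every $k\ge2$ and every finite $L$, $\Delta_k(\infty,L)=(\log k)/(L+1)$.

**Proof 3**
Take $m=L+1$. For $e\le n$, the prefix $w=x_1\cdots x_e$ is visible throughout block $e$. Let $A=\{j:M_w(\pi_0,j)>0\}$, and let $R$ be the uniform mixture of the bridges $P^w_{\pi_0j}$ for $j\in A$:

$$R(\pi_1,\dots,\pi_e)=\frac{\prod_{t\le e}M_{x_t}(\pi_{t-1},\pi_t)}{|A|\,M_w(\pi_0,\pi_e)}.$$

This has the form of Equation 1, so it is a Markov chain. Use its kernels as the $q_t^e$.

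The true distribution of $\pi_1,\dots,\pi_e$ is a mixture of the same bridges, so it is at most $kR$ pointwise. Its divergence from $R$ is thus at most $\log k$. The loss $\ell_e$ consists of some of the nonnegative chain-rule terms of this divergence. Equation 5 gives the upper bound.

For the lower bound we repeat a $k$-way version of Smith and Johnson's example. Let $\mathrm a$ have the identity matrix, and let $\mathrm b_j$ allow $j\to s$ for every $s$. Take

$$X=\mathrm b_{\pi_0}\,\mathrm a^L\,\mathrm b_{J_1}\,\mathrm a^L\cdots\mathrm a^L\,\mathrm b_{J_\nu}$$

with the $J_i$ independent and uniform. On the $i$th $\mathrm b$ symbol, for $i\le\nu$, the path must move to $J_i$. This is independent of the window and the previous state. Lemma 1 gives $\nu\log k/(\nu(L+1)+1)$, and we let $\nu\to\infty$. ■

### 3.2 Finite lookback

With finite lookback, the distribution of the state at the start of a block is unknown. One chain must then approximate the bridges between all pairs of endpoints. This is possible because two bridges over the same word can rarely meet and then behave differently.

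**Lemma 2**
Let $w$ have length $m$, and let $\eta>0$. There are kernels $q_1,\dots,q_m$ such that the chain $Q_i$ they define from state $i$ satisfies

$$\mathrm{KL}(P^w_{ij}\,\|\,Q_i)\le(2+\log k)\sqrt{km}+\eta$$

for all $i,j$ with $M_w(i,j)>0$.

**Proof 4**
In this proof, $\pi_0$ denotes the first state of a bridge. Put $\beta_t^j(s)=M_{w_{t+1}\cdots w_m}(s,j)$. The bridge $P^w_{ij}$ has kernels $K_t^j(s'\mid s)=M_{w_t}(s,s')\beta_t^j(s')/\beta_{t-1}^j(s)$, which do not depend on $i$.

*Two bridges.* Draw $\pi\sim P^w_{ij}$ and $\pi'\sim P^w_{i'j'}$ independently, and define

$$Y_t=\frac{\beta_t^{j'}(\pi_t)}{\beta_t^j(\pi_t)}\cdot\frac{\beta_t^j(\pi'_t)}{\beta_t^{j'}(\pi'_t)}.$$

The denominators are almost surely positive. Given $\pi_{t-1}=s$, the first factor has expectation at most

$$\frac{\sum_{s'}M_{w_t}(s,s')\beta_t^{j'}(s')}{\beta^j_{t-1}(s)}=\frac{\beta_{t-1}^{j'}(s)}{\beta_{t-1}^j(s)}.$$

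The second factor behaves symmetrically. By independence $Y_t$ is a supermartingale, and hence so is $\min(Y_t,1)$.

Suppose that $\pi_{t-1}=\pi'_{t-1}=s$, and write $K=K_t^j(\cdot\mid s)$ and $K'=K_t^{j'}(\cdot\mid s)$. Then $Y_{t-1}=1$. If the next states are $a$ and $b$, then $Y_t=K'(a)K(b)/(K(a)K'(b))$. The conditional expectation of $\min(Y_t,1)$ is therefore

$$\sum_{a,b}\min\{K(a)K'(b),K'(a)K(b)\}\le\sum_a\min\{K(a),K'(a)\}=1-\mathrm{TV}(K,K').$$

A supermartingale with values in $[0,1]$ has total expected decrease at most 1. Thus

$$\sum_{t,s}\Pr(\pi_{t-1}=s)\Pr(\pi'_{t-1}=s)\,\mathrm{TV}\big(K_t^j(\cdot\mid s),K_t^{j'}(\cdot\mid s)\big)\le1.\tag{6}$$

*A mixture of bridges.* Draw endpoints $(J_0,J)$ from any distribution $\mu$ on the admissible pairs, and draw $\pi$ from their bridge. Let $p_t(s)=\Pr(\pi_{t-1}=s)$. Let $q_t(\cdot\mid s)$ be the distribution of $\pi_t$ given $\pi_{t-1}=s$, and put

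$$d_t(s)=\mathbb E\big[\mathrm{TV}(K_t^J(\cdot\mid s),q_t(\cdot\mid s))\mid\pi_{t-1}=s\big].$$

Average Equation 6 over $\mu\times\mu$. Since $q_t(\cdot\mid s)$ is the conditional mean of $K_t^J(\cdot\mid s)$, convexity of $\mathrm{TV}$ gives $\sum_{t,s}p_t(s)^2d_t(s)\le1$.

By Fano's inequality applied to an optimal coupling, two distributions on $k$ points at distance $d$ have entropies differing by at most $d\log k+h(d)$, where $h$ is binary entropy. Since $h(d)\le2\sqrt d$, this is at most $(2+\log k)\sqrt d$. The chain rule, Jensen's inequality, and Cauchy–Schwarz over the $km$ pairs $(t,s)$ now give

$$\begin{aligned}\mathbb E_\mu\,\mathrm{KL}(P^w_{J_0J}\,\|\,Q_{J_0})&=\sum_{t,s}p_t(s)\,\mathbb E\big[H(q_t(\cdot\mid s))-H(K_t^J(\cdot\mid s))\mid\pi_{t-1}=s\big]\\&\le(2+\log k)\sum_{t,s}p_t(s)\sqrt{d_t(s)}\\&\le(2+\log k)\sqrt{km}.\end{aligned}$$

Mixing the kernels with a small amount of the uniform kernel makes them strictly positive at arbitrarily small extra cost.

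*All bridges at once.* On strictly positive kernels, the expected divergence is continuous, convex in $(q_1,\dots,q_m)$, and linear in $\mu$. For a continuous convex–concave function on convex sets, one of them compact, infimum and supremum may be exchanged (Sion 1958). Since $\mu$ ranges over a simplex, the lemma follows. ■

**Theorem 3**
For $k\ge2$ and finite $B,L$, let $m=\min(B,L)+1$. Then $\Delta_k(B,L)\le(2+\log k)\sqrt{k/m}$.

**Proof 5**
The word $w$ on block $e\le n$ has length at most $m$ and is visible from each of its positions. Use the kernels of Lemma 2 for $w$.

Given the state $i$ just before the block, the true path on the block is a mixture over $j$ of the bridges $P^w_{ij}$. By convexity, its divergence from $Q_i$ is at most $(2+\log k)\sqrt{km}+\eta$. By the chain rule, $\ell_e$ is the average of these divergences over $i$. Apply Equation 5 and let $\eta\to0$. ■

## 4. The Square Root Is Necessary

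Equation 6 suggests how to make Lemma 2 tight: two bridges should share $p^2$ nodes, each visited with probability $1/p$. We arrange for one bridge to make a single long visit to the shared states, while the other makes many short visits.

### 4.1 A single model

**Example 2**
The states are $F,F',U,U',S$, and the start state is $F$. The alphabet contains $\mathrm{open}(F)$, $\mathrm{open}(U)$, $\mathrm{close}(F')$, $\mathrm{close}(U)$, and the following four symbols.

| Symbol | Weight 1 | Other weights |
|---|---|---|
| a | $U\to U,\ U\to S,\ S\to U',\ U'\to U'$ | $1/2$ for $F\to F,\ S\to S,\ F'\to F'$ |
| b | $F\to F,\ F'\to F'$ | $1/8$ for $U\to U$ |
| c | $U\to U,\ F\to F,\ F\to S,\ F'\to F'$ | |
| d | $U'\to U,\ F\to F,\ S\to F',\ F'\to F'$ | |

**Theorem 4**
For the model $\Theta$ of Example 2 and all finite $B,L$,

$$\Delta(\Theta;B,L)\ge\frac1{3300\sqrt{B+L+1}}.$$

**Proof 6**
Let $p=\lceil10\sqrt{B+L+1}\rceil$, and call $y=\mathrm c\,\mathrm a^p\,\mathrm d\,\mathrm b^p$ a *round*. We compare

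$$x^0=\mathrm{open}(F)\,y^p\,\mathrm{close}(F')\quad\text{and}\quad x^1=\mathrm{open}(U)\,y^p\,\mathrm{close}(U).$$

Call a position *active* if it holds an a other than the first of its round.

Between rounds, a path is in $F$, $F'$, or $U$. After multiplication by $2^p$, the nonzero entries of $M_y$ among these states are:

- $1$ for $F\to F$, $F\to F'$, and $F'\to F'$;
- at most $2\cdot4^{-p}$ for $F\to U$;
- at most $2p\,4^{-p}\le\frac12$ for $U\to U$;
- at most $2\cdot2^p$ for $U\to F'$.

On $x^0$, exactly $p$ paths avoid $U$. Each has rescaled weight 1 and stays in $S$ throughout the a's of one round. Any other path reaches $U$ at the end of some round, is there at consecutive round boundaries, and then leaves for $F'$. These paths have total weight at most

$$p\cdot(2\cdot4^{-p})\cdot2\cdot(2\cdot2^p)=8p\,2^{-p}\le1/10.$$

Hence at every active position, $\Pr(\pi_{t-1}=S)\ge1/(2p)$ and $K_t(U'\mid S)\le1/10$.

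On $x^1$, a path must be in $U$ between rounds. Independently in each round, it enters $S$ on the $u$th a and leaves on the $v$th, for $1\le u<v\le p$, with relative weight $2^{-(v-u-1)}$. These weights sum to at most $2p$. Hence at every active position, $\Pr(\pi_{t-1}=S)\ge1/(2p)$ and $K_t(U'\mid S)\ge1/2$.

The two strings have identical windows at $p(p-1)-B-L\ge p^2/2$ or more active positions. At each of these, $q(U'\mid S,W_t)$ differs from one of the two true values by at least $1/5$. By Pinsker's inequality, the position contributes at least $\frac1{2p}\cdot\frac2{25}$ to Equation 3 for one of the strings.

The two divergences therefore sum to at least $p/50$. Both strings have length at most $3p^2$, so one has cost at least $1/(300p)$ per symbol. Finally, $p\le11\sqrt{B+L+1}$. ■

With Theorem 3, this shows that the cost of this one model has exact order $1/\sqrt{L+1}$ when $B=L$.

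### 4.2 All finite windows

To match Theorem 3 in general, we must gain a factor $\sqrt k$ and replace $B+L$ by $\min(B,L)$. We gain the factor by replacing $S$ with $r$ states, which we call *lanes*.

**Lemma 3**
Let $r,g\ge1$ be integers and put $p=rg$. There is a word $w$ of length $T\le3rg^2$, with matrices on $r+4$ states depending on $\varepsilon>0$, that has the following property. Let $J$ be a uniform bit. Draw $\pi$ from $P^w_{FF'}$ if $J=0$ and from $P^w_{UU}$ if $J=1$. Then

$$\lim_{\varepsilon\to0}\sum_{t=1}^TI(\pi_t;J\mid\pi_{t-1})\ge p\log2.$$

**Proof 7**
The states are $F,F',U,U'$ and lanes $1,\dots,r$. Put $z=p+r+1$ and $T=gz\le3rg^2$. Write each time $0\le t\le T$ as $\rho z+\tau$ with $0\le\tau<z$. The values $\rho=0,\dots,g-1$ index rounds. We specify two families of paths.

- A *falling* path chooses one round $\rho$ and one lane $c$. It stays in $F$ through time $\rho z$, occupies lane $c$ for $\tau=1,\dots,p+r$ of that round, and then stays in $F'$. There are $p$ falling paths.
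- A *rising* path chooses a number $u\in\{1,\dots,p\}$ in every round. It is in $U$ for $\tau<u$, in lane $c$ at $\tau=u+c-1$ for $c=1,\dots,r$, and in $U'$ for $\tau\ge u+r$. At time $T$ it is in $U$.

Form the layered graph of all edges used by these paths. A complete path made of edges from only one family belongs to that family. Give the nodes at time $t$ the following heights, with $G$ sufficiently large.

| State | lane $c$ | $U$ | $U'$ | $F$ | $F'$ |
|---|---|---|---|---|---|
| Height | $8z\rho+2c-\tau$ | $8z\rho-4z+\tau$ | $8z\rho+3z+\tau$ | $G-t$ | $-G-t$ |

Staying in a lane lowers the height by 1, and moving to the next lane raises it by 1. Using $|2c-\tau|<2z$ for the other edges, we see that every falling edge strictly descends and every rising edge strictly ascends.

Give an edge the weight $\varepsilon^d$, where $d$ is its absolute change in height. Let $w$ consist of $T$ distinct symbols, the $t$th carrying the edges from time $t-1$ to time $t$.

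The total absolute change along a path is at least the height difference of its endpoints, with equality exactly for monotone paths. As $\varepsilon\to0$, the bridge $P^w_{FF'}$ therefore tends to the uniform distribution on falling paths. Likewise $P^w_{UU}$ tends to the uniform distribution on rising paths.

In this limit, fix $\rho$, $u$, and $c$. The node in lane $c$ at time $\rho z+u+c-1$ has probability $1/p$ under each bridge. The next state reveals $J$, because falling paths stay in the lane and rising paths leave it. The node thus contributes $(\log2)/p$ to the sum. There are $gpr=p^2$ such nodes. ■

To replace $B+L$ by $\min(B,L)$, we repeat $w$ many times while hiding $J$ from a window that is short on just one side. Geometrically growing log weights, as in Theorem 1, will preserve $J$ across the repetitions.

**Theorem 5**
For $k\ge7$ and finite $B,L$, let $m=\min(B,L)+1$. Then

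$$\Delta_k(B,L)\ge\tfrac1{100}\min\big(1,\sqrt{k/m}\big).$$

**Proof 8**
Apply Lemma 3 with $r=\min(k-6,m)$ and $g=\lfloor\sqrt{m/r}\rfloor$, so that $T\le3m$. Name the endpoints of its bridges $(s_0,f_0)=(F,F')$ and $(s_1,f_1)=(U,U)$.

Add two states, *tracks* 0 and 1, on which each symbol of $w$ acts as the identity. This makes $r+6\le k$ states. Add a padding symbol $\#$ with the identity matrix.

An input consists of $\mathrm{open}(J)$, then $\nu$ *stages*, then $\mathrm{close}(J)$, where $J$ is a track. Stage $i$ carries a bit $b_i$ in exactly one of its symbols. Between stages, every path is on a track. Let $j_i$ be the track after stage $i$, so that $j_0=j_\nu=J$. The increments $\delta_i=j_i-j_{i-1}$ sum to zero.

*Case $B\le L$.* Stage $i$ is $\mathrm{in}(i,b_i)\ \#^m\,w\ \mathrm{out}$.

- The symbol $\mathrm{in}(i,b)$ sends track $b$ to $s_b$ and keeps track $1-b$ in place. The transition leaving track $j$ has weight $\exp(\lambda a_ij)$, where $a_i=2^i(1-2b)$.
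- The symbol $\mathrm{out}$ sends each $f_j$ to track $j$ and keeps both tracks in place.

Thus $\delta_i\in\{0,1-2b_i\}$. The coefficient of $\lambda$ in the log weight of a path is

$$\sum_ia_ij_{i-1}=J\sum_ia_i-\sum_i\delta_i(a_1+\dots+a_i).$$

The sum $a_1+\dots+a_i$ has the sign of $a_i$. Every nonzero $\delta_i$ therefore contributes a strictly negative term.

*Case $L<B$.* Stage $i$ is $\mathrm{in}\ w\,\#^m\ \mathrm{out}(i,b_i)$.

- The symbol $\mathrm{in}$ lets each track $j$ either stay in place or move to $s_j$.
- The symbol $\mathrm{out}(i,b)$ sends $f_b$ to track $b$ and keeps track $1-b$ in place. The transition arriving at track $j$ has weight $\exp(\lambda a_ij)$, where $a_i=2^{\nu+1-i}(1-2b)$.

Now $\delta_i\in\{0,2b_i-1\}$, and the coefficient of $\lambda$ is

$$\sum_ia_ij_i=J\sum_ia_i+\sum_i\delta_i(a_i+\dots+a_\nu).$$

The sum $a_i+\dots+a_\nu$ has the sign of $a_i$. Again every nonzero $\delta_i$ contributes a strictly negative term.

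In both cases, as $\lambda\to\infty$ the posterior tends to its restriction to paths with all $j_i=J$. If $b_i=J$, such a path crosses the $i$th copy of $w$ according to the bridge from $s_J$ to $f_J$. Otherwise it stays on track $J$.

Let $J,b_1,\dots,b_\nu$ be independent uniform bits, and consider a position $t$ in the $i$th copy of $w$. The padding keeps $b_i$ out of its window. With at most $B+L$ exceptions in the whole string, the window also misses the opening and closing symbols. It is then a function of the other bits, so in the limit it is independent of $J$, $b_i$, and the path in stage $i$.

The state $\pi_{t-1}$ shows whether $b_i=J$. This event has probability $1/2$, and $J$ remains uniform given it. Hence $I(\pi_t;X\mid\pi_{t-1},W_t)$ is half the corresponding term of Lemma 3.

Each stage has length $m+T+2\le6m$. Apply Lemma 1, letting first $\lambda\to\infty$, then $\varepsilon\to0$, and then $\nu\to\infty$. Since $g\ge\frac12\sqrt{m/r}$, we obtain

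$$\Delta_k(B,L)\ge\frac{rg\log2}{12m}\ge\frac{\log2}{24}\sqrt{r/m}.$$

Finally, $r\ge\min(k,m)/7$ and $(\log2)/(24\sqrt7)>1/100$. ■

**Corollary 1**
Fix $k\ge7$. For finite windows, the least $\min(B,L)$ that achieves $\Delta_k(B,L)\le\epsilon$ has order $\epsilon^{-2}$ as $\epsilon\to0$. With unbounded lookback, the least sufficient lookahead is $\lceil(\log k)/\epsilon\rceil-1$.

**Proof 9**
The first statement follows from Theorems 3 and 5, and the second from Theorem 2. ■

## 5. Practical Implications

Dropping earlier words from an MEMM's features looks harmless, because the exact kernels $K_t$ ignore them. Theorem 1 shows that this reasoning fails once the future is truncated. The construction in Theorem 2 needs little information about the past, however: the $k$ forward weights suffice. An incremental tagger that maintains them can approximate any chain CRF, on every input, within $(\log k)/(L+1)$ nats per symbol.

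The lower bounds have limits. They concern probabilities and do not bound the accuracy of Viterbi decoding. They are stated for first-order MEMMs on the original states. Theorems 1 and 5 use large alphabets and extreme weights chosen for the window, so they rule out uniform guarantees and do not predict typical behavior. Theorem 4 shows that the square-root rate already occurs with fixed, modest weights.

## 6. Related Work

Label bias was described by Bottou (1991) and by Lafferty, McCallum, and Pereira (2001). The closest result to ours is Corollary 3 of Smith and Johnson (2007), whose example they credit to Michael Collins. Andor et al. (2016) extended that separation to models conditioned on the whole history. These results concern exact representation and give no rate. Liang, Daumé, and Klein (2008) studied the related problem of replacing a CRF by independent classifiers with richer features.

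Sharan et al. (2018) showed that a window of $(\log k)/\epsilon$ observations predicts the next output of an HMM with average divergence $\epsilon$. Theorem 2 uses the same principle, which also underlies the entropy bounds of Birch (1962): one state carries at most $\log k$ nats. Their guarantee averages over strings generated by the HMM itself. A conditionally trained model makes no claim about the distribution of its inputs, which is why we require a guarantee for every string.

Mixtures of bridges are known as reciprocal processes (Léonard, Rœlly, and Zambrini 2014), and the chain fitted to such a mixture in Proof 4 is its Markovian projection (Shi et al. 2023). Equation 6 is a probabilistic analogue of the count of branchings between shortest paths in Coppersmith and Elkin (2006). The geometric weights in Theorems 1 and 5 resemble the bisection adversary for learning thresholds in the model of Littlestone (1988).

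## 7. Conclusion

For first-order MEMMs, in the worst case over $k$-state HMMs and their inputs, finite lookahead alone gains at most two bits per symbol over uniform guessing. For fixed $k\ge7$, a finite two-sided window has a cost proportional to the inverse square root of its shorter side. Unbounded lookback gives exactly $(\log k)/(L+1)$.

Two questions remain open. One is whether the factor $\log k$ between Theorems 3 and 5 is needed when $m\ge k$. The other is whether a single fixed model, with no lookback, can have a cost that decays more slowly than $1/\sqrt L$.
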